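\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,amsfonts,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\def\G{{\mathscr G}}
\def\C{{\mathcal C}}
\def\E{{\mathcal E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Stabilization at an Exact Rate on Time Scales]{Linear State Feedback Stabilization\\ at an Exact Rate on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a linear system with $n$ states and rd-continuous coefficients, on any time scale that is unbounded above, we give necessary and sufficient conditions for a state feedback gain to attain a prescribed decay rate. Such a gain exists exactly when open-loop inputs, chosen separately for each initial time and state, attain that rate with a common overshoot constant. For unconstrained inputs, this is equivalent to an inequality on the null space of a two-time controllability Gramian. Nothing is lost in the rate, and the optimal overshoot grows by a factor of at most $3n$. The result covers nonexponential rates and bounded gains, and it assumes no controllability, regressivity, or uniform bound on the coefficients or the graininess. We close with a motor sampled at arbitrary times.
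\end{abstract}

\maketitle

\section{Introduction}

On $\R$ and $\Z$, a uniformly controllable linear system can be stabilized at every exponential rate \cite{IMK,Ch}. Jackson, Davis, Gravagne, and Marks \cite{JDGM} carried the Gramian construction behind this fact to regressive systems on time scales of bounded graininess. Sufficient conditions have since been found for unbounded coefficients \cite{Zh}, nonuniform decay \cite{HMR}, and nonexponential decay on time scales \cite{BN}. On $\R$, uniform complete controllability even allows the closed-loop transition matrix to be assigned \cite{Ko}. However, these hypotheses are not necessary for attaining one given rate.

The closest necessary and sufficient conditions are those of Anderson, Ilchmann, and Wirth \cite{AIW}, who characterize uniform exponential stabilizability of bounded systems on $\R$ by a finite quadratic cost condition; see \cite{AM,BCS} for discrete time. Applied to a shifted system, such a criterion decides whether some rate \emph{strictly better} than $\alpha$ is available. It therefore locates the supremum of the attainable rates, but does not decide whether that supremum is attained. For time-invariant systems, the overshoot near this endpoint is studied in \cite{QW}.

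The purpose of this paper is to replace the hypothesis of the main theorem of \cite{JDGM} by one that is necessary and sufficient for each individual rate. For rd-continuous coefficients on any time scale that is unbounded above, we show that a bound $\|x(t)\|\le\gamma v(s)w(t)\|x(s)\|$ with positive continuous weights can be enforced by one linear gain as soon as it can be enforced in open loop. Only the constant $\gamma$ changes, and its infimum grows by a factor of at most $3n$. The input may be bounded at the same time, and in that generality the factor must grow at least like $\sqrt n$. To our knowledge the result is new on $\R$ and $\Z$ as well. Unlike the gain of \cite{JDGM}, ours comes from a convex feasibility problem and is not given in closed form.

\section{Time Scales Background}

\subsection{The Time Scales Calculus}

We follow \cite{BP}. Throughout, $\T$ is a closed subset of $\R$ with $\sup\T=\infty$, and all time intervals are intersected with $\T$. We write $\sigma(t):=\inf\{s\in\T:s>t\}$ for the forward jump, $\mu(t):=\sigma(t)-t$ for the graininess, and $x^\Delta$ for the delta derivative. The integral $\int_a^b f(t)\,\Delta t$ is taken over $[a,b)$ with respect to the Lebesgue $\Delta$-measure \cite{Gu}.

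An \emph{rd-continuous} function has finite left limits at left-dense points and is continuous at right-dense points. For a \emph{piecewise rd-continuous} function we also allow a locally finite set of right-dense points, called \emph{jumps}, at which it is continuous only from the right. Every jump is left-dense. Functions of either kind are bounded on compact intervals.

\subsection{Transition Matrices and Exponentials}

If $A$ is piecewise rd-continuous, the transition matrix $\Phi_A(t,s)$ of $x^\Delta=A(t)x$ exists for $t\ge s$, and $x^\Delta=Ax+f$ is solved by
\begin{equation}\label{voc}
x(t)=\Phi_A(t,s)x(s)+\int_s^t\Phi_A(t,\sigma(\tau))f(\tau)\,\Delta\tau .
\end{equation}
If $\|A\|\le L$ on $[s,t)$, Gronwall's inequality gives $\|\Phi_A(t,s)-I\|\le e^{L(t-s)}-1$. The system is \emph{regressive} if $I+\mu(t)A(t)$ is always invertible, and then $\Phi_A(t,s)$ is defined for $t<s$ too. In the scalar case one writes $e_p(t,s)$ for $\Phi_p(t,s)$. This function is positive when $1+\mu p>0$, and $e_{\ominus p}=1/e_p$.

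\subsection{Norms and Ellipsoids}

We fix arbitrary norms on $\R^n$ and $\R^m$, both written $\|\cdot\|$, with dual norms $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and symmetric matrices are ordered as quadratic forms. An \emph{ellipsoid} is a set $\E(X):=\{Xc:|c|\le1\}$, where the matrix $X$ may have any rank. Comparing support functions shows that
\begin{equation}\label{incl}
\E(X)\subset\E(Y)\quad\Longleftrightarrow\quad XX^T\le YY^T .
\end{equation}

\section{Linear State Feedback}

Let $A(t)\in\R^{n\times n}$ and $B(t)\in\R^{n\times m}$ be rd-continuous. We study
\begin{equation}\label{sys}
x^\Delta(t)=A(t)x(t)+B(t)u(t),\qquad x(s)=\xi,
\end{equation}
where an \emph{input} $u$ is a piecewise rd-continuous function. A gain $K(t)\in\R^{m\times n}$ closes the loop through $u=Kx$.

\begin{definition}
Fix continuous weights $v,w:\T\to(0,\infty)$ and $r:\T\to[0,\infty)$, and put
$$
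N_t(x,u):=\frac{\max\{\|x\|,\ r(t)\|u\|\}}{w(t)} .
$$
A solution of \eqref{sys} \emph{has overshoot $\gamma$} on an interval starting at $s$ if, on that interval,
\begin{equation}\label{goal}
N_t(x(t),u(t))\le\gamma\,v(s)\|\xi\| .
\end{equation}
\end{definition}

When $r\equiv0$ and $v=1/w$, this reads $\|x(t)\|\le\gamma\|\xi\|w(t)/w(s)$. The choice $w=e_{-\alpha}(\cdot,t_0)$, with $1-\alpha\mu>0$, gives uniform exponential stability with rate $\alpha$ in the sense of \cite{JDGM}. The other usual definitions correspond to $w=e_{\ominus\alpha}(\cdot,t_0)$ and $w(t)=e^{-\alpha t}$. Taking $r\equiv1$ instead requires the gain to be bounded as well. The nonuniform stability of \cite{HMR} corresponds to $w(t)=e^{-\alpha t}$ and $v(s)=e^{(\alpha+\varepsilon)s}$.

Open-loop inputs satisfying \eqref{goal} need not be linear in $\xi$, and those belonging to different initial times need not agree. Our plan is to enclose trajectories from all initial times in one family of ellipsoids, and to read the gain off that family.

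The first lemma is a time-varying form of the comparison of peak and RMS gains by Boyd and Doyle \cite{BD}. The idea of cutting each term of an impulse response in the middle and applying the Cauchy--Schwarz inequality comes from there. Here the position of the cut must be adapted to the test vectors.

\begin{lemma}[{\bf Absolute Kernel Bound}]\label{kernel}
For $k_0\le k\le k_1$, let $I_k,J_k$ be pairwise disjoint finite sets. Suppose that $P_k\in\R^{n\times n}$ and $c_i,b_j\in\R^n$ satisfy
\begin{equation}\label{contr}
P_k^TP_k+\sum_{i\in I_k}c_ic_i^T\le I,\qquad P_kP_k^T+\sum_{j\in J_k}b_jb_j^T\le I .
\end{equation}
For $i\in I_k$ and $j\in J_l$, set $h_{ij}:=c_i^TP_{k+1}\cdots P_{l-1}b_j$ if $k<l$, and $h_{ij}:=0$ otherwise. Then the matrix $(|h_{ij}|)$ has Euclidean operator norm at most $2n$.
\end{lemma}

\begin{proof}
For $i\in I_k$ and $j\in J_l$, define
$$
c_i(\rho):=(P_{k+1}\cdots P_{\rho-1})^Tc_i\quad(\rho>k),\qquad
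b_j(\rho):=P_\rho\cdots P_{l-1}b_j\quad(\rho\le l),
$$
and let these vectors be zero for other $\rho$. Then $h_{ij}=c_i(\rho)^Tb_j(\rho)$ whenever $k<\rho\le l$. By \eqref{contr}, forward induction on $\rho$ gives $\sum_ic_i(\rho)c_i(\rho)^T\le I$, and backward induction gives $\sum_jb_j(\rho)b_j(\rho)^T\le I$. Taking traces,
\begin{equation}\label{traces}
\sum_i|c_i(\rho)|^2\le n,\qquad \sum_j|b_j(\rho)|^2\le n .
\end{equation}

It suffices to bound $\sum x_i|h_{ij}|y_j$ for Euclidean unit vectors $x,y$ with positive entries. Put
$$
X_k:=\sum_{l<k}\sum_{i\in I_l}x_i^2,\qquad Y_k:=\sum_{l<k}\sum_{j\in J_l}y_j^2,\qquad T_\rho:=X_{\rho-1}+Y_\rho .
$$
The numbers $\delta_\rho:=T_{\rho+1}-T_\rho$, $k_0<\rho\le k_1$, are nonnegative with sum at most $2$. Divide the real interval $[X_k,X_{k+1})$ into intervals $\mathcal X_i$ of length $x_i^2$, $i\in I_k$. Likewise divide $[Y_l,Y_{l+1})$ into intervals $\mathcal Y_j$ of length $y_j^2$, $j\in J_l$. Let $m_{ij\rho}$ be the area of
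$$
\{(a,b)\in\mathcal X_i\times\mathcal Y_j:\ T_\rho\le a+b<T_{\rho+1}\}.
$$
Integrating in one variable at a time gives
$$
\sum_jm_{ij\rho}\le x_i^2\delta_\rho,\qquad \sum_im_{ij\rho}\le y_j^2\delta_\rho .
$$
If $i\in I_k$, $j\in J_l$ and $k<l$, then on $\mathcal X_i\times\mathcal Y_j$ we have
$$
T_{k+1}\le X_k+Y_l\le a+b<X_{k+1}+Y_{l+1}\le T_{l+1},
$$
so that $\sum_{k<\rho\le l}m_{ij\rho}=x_i^2y_j^2$. Therefore, by the Cauchy--Schwarz inequality and \eqref{traces},
\begin{align*}
\sum_{i,j}x_i|h_{ij}|y_j
&\le\sum_{i,j,\rho}m_{ij\rho}\frac{|c_i(\rho)|}{x_i}\,\frac{|b_j(\rho)|}{y_j}\\
&\le\Big(\sum_{\rho,i}\delta_\rho|c_i(\rho)|^2\Big)^{1/2}\Big(\sum_{\rho,j}\delta_\rho|b_j(\rho)|^2\Big)^{1/2}\le2n .\qedhere
\end{align*}
\end{proof}

In the next lemma, $Z_k$ will later be a space of controlled trajectories on the $k$th cell of a partition of $\T$, and $\pi_k^-,\pi_k^+$ will give their initial and final states. It is essential that the bound does not involve $\dim Z_k$.

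\begin{lemma}[{\bf Ellipsoids of Trajectories}]\label{ellipsoids}
For $k\in\Z$, or for $k\in\N_0$, let $Z_k$ be a finite-dimensional normed space with closed unit ball $\mathcal B_k$. Let $\pi_k^\pm:Z_k\to\R^n$ be linear, and let $F_k\subset\mathcal B_k$ satisfy $\dim\spn F_k\le n$. Suppose that for every $z\in F_k$ and $k_1>k$ there are $z_l\in\mathcal B_l$, $k\le l\le k_1$, with
\begin{equation}\label{chain}
z_k=z,\qquad \pi_l^+z_l=\pi_{l+1}^-z_{l+1}\quad(k\le l<k_1).
\end{equation}
Then there are ellipsoids $E_k\subset Z_k$ such that, for all $k$,
$$
F_k\subset E_k\subset3n\,\mathcal B_k,\qquad \pi_k^+E_k\subset\pi_{k+1}^-E_{k+1}.
$$
\end{lemma}

\begin{proof}
Choose coordinates in each $Z_k$, and let $\mathcal B_k^*$ be the dual unit ball. The set
$$
\mathcal W_k:=\{W\ge0:\ f^TWf\le9n^2\text{ for all }f\in\mathcal B_k^*\}
$$
is compact and convex. By \eqref{incl}, we may take $E_k=\E(W_k^{1/2})$ once we find $W_k\in\mathcal W_k$ with
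\begin{equation}\label{lmi}
W_k-zz^T\ge0\quad(z\in F_k),\qquad
\pi_{k+1}^-W_{k+1}(\pi_{k+1}^-)^T-\pi_k^+W_k(\pi_k^+)^T\ge0 .
\end{equation}
Suppose this is impossible. By Tychonoff's theorem, finitely many of the constraints are already inconsistent. We may take them to be the first constraint for vectors $z^i\in F_k$, $i\in I_k$, $k_0\le k\le k_1$, and the second for $k_0\le k<k_1$.

As the $W_k$ range over $\mathcal W_k$, the left sides of these constraints range over a compact convex set that misses the cone of positive semidefinite tuples. Strict separation provides multipliers $M_i\ge0$ for the first constraints and $n\times n$ multipliers $Q_{k+1}\ge0$ for the second, whose pairing with the left sides is always negative. Put $Q_{k_0}=Q_{k_1+1}=0$ and
$$
R_k:=\sum_{i\in I_k}M_i+(\pi_k^-)^TQ_k\pi_k^--(\pi_k^+)^TQ_{k+1}\pi_k^+,
$$
$$
\nu_k:=\frac1{9n^2}\max_{W\in\mathcal W_k}\tr(R_kW)\ge0,\qquad \nu:=\sum_k\nu_k,\qquad \eta_i:=\big((z^i)^TM_iz^i\big)^{1/2}.
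$$
The separation inequality then says that
\begin{equation}\label{sep}
9n^2\nu<|\eta|^2 .
\end{equation}

We next dominate $R_k$ by a sum of squares, as in the proof of Pietsch's domination theorem \cite{Pi}. Consider the closed convex set of symmetric matrices that lie below some element of $\nu_k\operatorname{conv}\{ff^T:f\in\mathcal B_k^*\}$. If $R_k$ were outside it, separation would give a nonzero $W\ge0$ with $\tr(R_kW)>\nu_k\max_{f\in\mathcal B_k^*}f^TWf$. After scaling $W$, this contradicts the definition of $\nu_k$. Hence there are finitely many $f_j\in\mathcal B_k^*$ and $\omega_j\ge0$, $j\in J_k$, with
$$
R_k\le\sum_{j\in J_k}\omega_j^2f_jf_j^T,\qquad \sum_{j\in J_k}\omega_j^2=\nu_k .
$$
Write $y_k(z):=(\omega_jf_j^Tz)_{j\in J_k}$. Put $a_i:=M_iz^i/\eta_i$, or $a_i:=0$ if $\eta_i=0$. Then $a_i^Tz^i=\eta_i$ and $a_ia_i^T\le M_i$, so for every $z\in Z_k$,
$$
|Q_k^{1/2}\pi_k^-z|^2+\sum_{i\in I_k}(a_i^Tz)^2\le|Q_{k+1}^{1/2}\pi_k^+z|^2+|y_k(z)|^2 .
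$$
Thus the vector measured on the left is the image of the vector measured on the right under a linear contraction defined on a subspace. Extend this contraction by zero on the orthogonal complement, and write it in blocks:
\begin{align}
Q_k^{1/2}\pi_k^-z&=P_k\,Q_{k+1}^{1/2}\pi_k^+z+\sum_{j\in J_k}b_j\,\omega_jf_j^Tz,\label{real1}\\
a_i^Tz&=c_i^T\,Q_{k+1}^{1/2}\pi_k^+z+d_i^Ty_k(z),\qquad i\in I_k.\label{real2}
\end{align}
Submatrices of a contraction are contractions. Hence \eqref{contr} holds, and $\sum_{i\in I_k}d_id_i^T\le I$.

Fix $i\in I_k$ and a chain \eqref{chain} starting at $z^i$. Apply \eqref{real2} to $z^i$, and then \eqref{real1} successively to $z_{k+1},\dots,z_{k_1}$. Since $Q_{k_1+1}=0$,
\begin{equation}\label{eta}
\eta_i=d_i^Ty_k(z^i)+\sum_{l>k}\sum_{j\in J_l}h_{ij}\,\omega_jf_j^Tz_l\le|d_i^Ty_k(z^i)|+\sum_j|h_{ij}|\omega_j ,
\end{equation}
with $h_{ij}$ as in Lemma~\ref{kernel}. The chain, which depends on $i$, no longer appears on the right. Let $\Pi_k$ be the orthogonal projection onto $y_k(\spn F_k)$. Its rank is at most $n$, and $|y_k(z^i)|^2\le\nu_k$, so
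$$
\sum_{i\in I_k}|d_i^Ty_k(z^i)|^2\le\nu_k\sum_{i\in I_k}|\Pi_kd_i|^2\le n\nu_k .
$$
Now \eqref{eta} and Lemma~\ref{kernel} give $|\eta|\le(\sqrt n+2n)\sqrt\nu\le3n\sqrt\nu$, contradicting \eqref{sep}.
\end{proof}

An ellipsoid of trajectories determines a gain by least squares. This is a version of the invariant ellipsoid method familiar from linear matrix inequalities \cite{BEFB}.

\begin{lemma}[{\bf Gain from a Trajectory Gramian}]\label{gainlemma}
Let the matrix functions $X,U$ satisfy $X^\Delta=AX+BU$ on $[a,b]$, with $U$ piecewise rd-continuous. Suppose that $\Sigma:=XX^T$ has a bounded inverse on $[a,b)$, and set
\begin{equation}\label{gain}
K(t):=U(t)X^T(t)\Sigma^{-1}(t),\qquad a\le t<b .
\end{equation}
Then $\Phi_{A+BK}(t,s)\,\E(X(s))\subset\E(X(t))$ for $a\le s\le t\le b$. Moreover, if $t<b$ and $x\in\E(X(t))$, there is $c$ with $|c|\le1$, $x=X(t)c$ and $K(t)x=U(t)c$.
\end{lemma}

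\begin{proof}
Put $\hat A:=A+BK$ and $Y:=B(U-KX)$. Then $X^\Delta=\hat AX+Y$ and $YX^T=0$. Away from the finitely many jumps of $U$, the product rule gives
$$
\Sigma^\Delta=\hat A\Sigma+\Sigma\hat A^T+\mu\hat A\Sigma\hat A^T+\mu YY^T .
$$
With $\Phi=\Phi_{\hat A}$, the solution of this linear equation satisfies
$$
\Sigma(t)=\Phi(t,s)\Sigma(s)\Phi^T(t,s)+\int_s^t\mu(\tau)\Phi(t,\sigma(\tau))Y(\tau)Y^T(\tau)\Phi^T(t,\sigma(\tau))\,\Delta\tau .
$$
The integral is positive semidefinite, so \eqref{incl} gives the first claim. For the second, take $c=X^T\Sigma^{-1}x$, the solution of $Xc=x$ of least Euclidean norm.
\end{proof}

Joining gains of the form \eqref{gain} may create jumps. These can be removed at an arbitrarily small price.

\begin{lemma}[{\bf Removal of Jumps}]\label{smooth}
Let $K$ be a piecewise rd-continuous gain for which every closed-loop solution, from every initial time $s$, has overshoot $\gamma$ on $[s,\infty)$. Then for each $\theta>1$ there is an rd-continuous gain with the same property and overshoot $\theta^2\gamma$.
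\end{lemma}

\begin{proof}
Let $\Phi=\Phi_{A+BK}$, and define
$$
V_t(x):=\sup_{\tau\ge t}N_\tau\big(\Phi(\tau,t)x,\ K(\tau)\Phi(\tau,t)x\big).
$$
These are norms, and for $t\ge s$ they satisfy
\begin{equation}\label{Vbounds}
\|x\|/w(t)\le V_t(x)\le\gamma v(t)\|x\|,\qquad V_t(\Phi(t,s)x)\le V_s(x).
\end{equation}
Enumerate the jumps of $K$ as $t_1,t_2,\dots$. Choose $s_i\in\T$ with $0<t_i-s_i\le1$ so that the intervals $[s_i,t_i]$ are disjoint. Define
$$
\tilde K(t):=\frac{t_i-t}{t_i-s_i}K(t)+\frac{t-s_i}{t_i-s_i}K(t_i)\quad\text{on }[s_i,t_i),
$$
and $\tilde K:=K$ elsewhere. Then $\tilde K$ is rd-continuous.

As $t\uparrow t_i$, both $N_t(x,K(t_i)x)$ and $N_{t_i}(\Phi(t_i,t)x,K(t_i)\Phi(t_i,t)x)$ tend to the norm $N_{t_i}(x,K(t_i)x)$, uniformly on the unit sphere. The second of them is at most $V_t(x)$. If $s_i$ is close enough to $t_i$, convexity therefore gives
\begin{equation}\label{tildeK}
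N_t(x,\tilde K(t)x)\le\theta V_t(x)\qquad\text{for all }t\text{ and }x.
\end{equation}
By \eqref{Vbounds} there are constants $L_i$, independent of $s_i$, such that
$$
V_{\sigma(t)}\big(B(t)[\tilde K(t)-K(t)]x\big)\le L_iV_t(x)\quad\text{on }[s_i,t_i).
$$
Shrink the intervals further so that $\sum_iL_i(t_i-s_i)\le1-1/\theta$.

Let $x$ solve the closed-loop equation for $\tilde K$ with $x(s)=\xi$, and let $S$ be the supremum of $V_t(x(t))$ over a compact interval $[s,t_f]$. It is finite by \eqref{Vbounds}. Treating $B(\tilde K-K)x$ as a forcing term in \eqref{voc} gives $S\le V_s(\xi)+(1-1/\theta)S$. Hence $S\le\theta\gamma v(s)\|\xi\|$, and \eqref{tildeK} completes the proof.
\end{proof}

To state the criterion in terms of $A$ and $B$, we need a Gramian with two terminal times. For $\tau,\tau'\ge s$, define the \emph{two-time controllability Gramian}
$$
\G_s(\tau,\tau'):=\int_s^{\min\{\tau,\tau'\}}\Phi_A(\tau,\sigma(t))B(t)B^T(t)\Phi_A^T(\tau',\sigma(t))\,\Delta t .
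$$
Let $q$ be a finite $\R^n$-valued Borel measure on $[s,t_f]$, and let $\|q\|_*$ be its variation measure in the dual norm. Put
$$
p_q:=\int_{[s,t_f]}\Phi_A^T(\tau,s)\,dq(\tau),\qquad
g_q(t):=B^T(t)\int_{(t,t_f]}\Phi_A^T(\tau,\sigma(t))\,dq(\tau).
$$
By Fubini's theorem,
$$
\iint dq(\tau)^T\,\G_s(\tau,\tau')\,dq(\tau')=\int_s^{t_f}|g_q(t)|^2\,\Delta t .
$$
We say that $q$ lies in the \emph{null space} of $\G_s$ when this number is zero. We can now state the main theorem.

\begin{theorem}[{\bf Exact Rate Criterion}]\label{main}
Let $\T$ be unbounded above, let $A,B$ be rd-continuous, and let $v,w>0$ and $r\ge0$ be continuous. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] There is $\gamma>0$ such that, for all $s<t_f$ in $\T$ and $\xi\in\R^n$, some input gives \eqref{sys} a solution with overshoot $\gamma$ on $[s,t_f]$.
\item[\textup{(ii)}] There are $\gamma>0$ and an rd-continuous gain $K$ such that, for all $s\in\T$ and $\xi\in\R^n$, the solution of \eqref{sys} with $u=Kx$ has overshoot $\gamma$ on $[s,\infty)$.
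\item[\textup{(iii)}] There is $\gamma>0$ such that, for all $s<t_f$ in $\T$ and all measures $q$ as above,
\begin{equation}\label{test}
\|p_q\|_*\le\gamma\,v(s)\left(\int_{[s,t_f]}w\,d\|q\|_*+\int_s^{t_f}\frac{w(t)\|g_q(t)\|_*}{r(t)}\,\Delta t\right).
\end{equation}
Here $0/0=0$ and $a/0=\infty$ for $a>0$.
\end{enumerate}
The infima of the constants admissible in these statements satisfy
$$
\gamma_{\rm(iii)}=\gamma_{\rm(i)}\le\gamma_{\rm(ii)}\le3n\,\gamma_{\rm(i)} .
$$
When $r\equiv0$, condition \eqref{test} says that $\|p_q\|_*\le\gamma v(s)\int w\,d\|q\|_*$ for every $q$ in the null space of $\G_s$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i) with the same constant. The last assertion follows from the conventions in (iii).

\smallskip
\emph{Proof that \textup{(i)} implies \textup{(ii)}.} Replacing $v$ by $\gamma v$, we may assume that (i) holds with $\gamma=1$. Taking $t=s$ in \eqref{goal} then shows that $vw\ge1$. Fix $\theta>1$.

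We begin by partitioning $\T$. Call $[a,b]$ a \emph{short cell} if
\begin{equation}\label{short}
\theta^{-1}v(a)\|\xi\|\le v(t)\|\Phi_A(t,a)\xi\|\le\theta v(a)\|\xi\|\qquad(t\in[a,b],\ \xi\in\R^n).
\end{equation}
We allow $a=b$. Call $[a,b]$ a \emph{gap cell} if $b=\sigma(a)$ and the cell is not short.

Within a compact interval of $\T$, all cells of length at most some $\delta>0$ are short, because $A$ is bounded and $\log v$ is uniformly continuous there. Starting at the left end, step from $a$ to the last point of the interval in $(a,a+\delta]$, or to $\sigma(a)$ if there is none. Any two consecutive steps advance by more than $\delta$, so the right end is reached in finitely many steps. Do this on consecutive compact intervals covering $\T$, and insert the short cell $[a,a]$ before each gap cell $[a,\sigma(a)]$. We obtain a locally finite sequence of cells $[\tau_k,\tau_{k+1}]$ covering $\T$, each of which is either short or a gap cell preceded by a short one.

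A \emph{piece} on the $k$th cell is a pair $z=(x,u)$ solving $x^\Delta=Ax+Bu$, with $x$ defined on $[\tau_k,\tau_{k+1}]$ and $u$ the restriction of an input to $[\tau_k,\tau_{k+1})$. Pieces form a vector space. Put $\pi_k^-z:=x(\tau_k)$ and $\pi_k^+z:=x(\tau_{k+1})$. The \emph{cost} of a piece is the seminorm
$$
\max\left\{\sup_{[\tau_k,\tau_{k+1}]}\frac{\|x\|}{w},\ \sup_{[\tau_k,\tau_{k+1})}\frac{r\|u\|}{w}\right\},
$$
where an empty supremum is zero.

On a gap cell let $F_k:=\{0\}$. On a short cell let $F_k$ consist of the pieces with $u=0$ and $\theta v(\tau_k)\|x(\tau_k)\|\le1$. This is a compact subset of an $n$-dimensional space. By \eqref{short}, its members satisfy $v(t)\|x(t)\|\le1$ on the closed cell. Since $vw\ge1$, they have cost at most $1$.

The endpoint pairs $(\pi_k^-z,\pi_k^+z)$ of all pieces of cost at most $1$ form a bounded symmetric convex set $\mathcal L_k\subset\R^{2n}$. It is a neighborhood of $0$ in its span, so it lies in the convex hull of finitely many points of $\theta\mathcal L_k$. Realize each of these points by a piece of cost at most $\theta$. Let $\mathcal B_k$ be the symmetric convex hull of these pieces and $F_k$, and let $Z_k:=\spn\mathcal B_k$. Then $Z_k$ is finite dimensional, $\mathcal B_k$ is the closed unit ball of a norm on it, and every element of $\mathcal B_k$ has cost at most $\theta$.

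If $z\in F_k$, then $v(\tau_{k+1})\|\pi_k^+z\|\le1$. By (i), $z$ can be continued through any finite number of later cells by pieces of cost at most $1$. Replacing each such piece by an element of $\mathcal B_l$ with the same endpoints gives a chain \eqref{chain}. So Lemma~\ref{ellipsoids} applies. We write its ellipsoids as
$$
E_k=\{(X_kc,U_kc):|c|\le1\},
$$
where the columns of $(X_k,U_k)$ are pieces. The inclusions $E_k\subset3n\mathcal B_k$ and $\pi_k^+E_k\subset\pi_{k+1}^-E_{k+1}$ give
\begin{gather}
N_t(X_k(t)c,U_k(t)c)\le3n\theta\qquad(|c|\le1,\ \tau_k\le t<\tau_{k+1}),\label{upper}\\
\E(X_k(\tau_{k+1}))\subset\E(X_{k+1}(\tau_{k+1})).\label{nested}
\end{gather}
On a short cell, \eqref{short} shows that $\Phi_A(t,\tau_k)$ is invertible, and that every $\xi$ with $\theta^2v(t)\|\xi\|\le1$ is the state at time $t$ of a member of $F_k$. Since $F_k\subset E_k$, it follows that
\begin{equation}\label{lower}
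\{\xi:\theta^2v(t)\|\xi\|\le1\}\subset\E(X_k(t))
\end{equation}
on the whole closed cell. On a gap cell, \eqref{lower} holds at $t=\tau_k$, by \eqref{nested} for the preceding short cell. In either case $X_kX_k^T$ has a bounded inverse on $[\tau_k,\tau_{k+1})$.

We may therefore define a piecewise rd-continuous gain on $\T$ by
$$
K(t):=U_k(t)X_k^T(t)\big[X_k(t)X_k^T(t)\big]^{-1},\qquad \tau_k\le t<\tau_{k+1}.
$$
Consider a closed-loop solution with $\theta^2v(s)\|x(s)\|\le1$. By \eqref{lower}, \eqref{nested} and Lemma~\ref{gainlemma}, we have $x(t)\in\E(X_k(t))$ whenever $t\ge s$ and $\tau_k\le t<\tau_{k+1}$. The second part of that lemma and \eqref{upper} then give $N_t(x(t),K(t)x(t))\le3n\theta$. By homogeneity, all closed-loop solutions have overshoot $3n\theta^3$. Lemma~\ref{smooth} yields an rd-continuous gain with overshoot $3n\theta^5$. Since $\theta>1$ was arbitrary, $\gamma_{\rm(ii)}\le3n\gamma_{\rm(i)}$.

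\smallskip
\emph{Proof that \textup{(i)} and \textup{(iii)} are equivalent.} This is the usual duality between control and observation; compare \cite{TWX} for time-invariant stabilization. Denote the two integrals in \eqref{test} by $H_1(q)$ and $H_2(q)$. By \eqref{voc} and Fubini's theorem, every solution of \eqref{sys} satisfies
\begin{equation}\label{pairing}
\int_{[s,t_f]}x^T\,dq=\xi^Tp_q+\int_s^{t_f}g_q^T(t)u(t)\,\Delta t .
\end{equation}
If the solution has overshoot $\gamma$, this gives $|\xi^Tp_q|\le\gamma v(s)\|\xi\|(H_1(q)+H_2(q))$. Hence (i) implies (iii) with the same constant.

Conversely, assume (iii). Fix $s<t_f$, $\xi\ne0$ and $\gamma'>\gamma$, and put $c:=\gamma'v(s)\|\xi\|$. Let $\mathcal U$ be the set of inputs with $r\|u\|\le cw$ on $[s,t_f]$. We claim that
\begin{equation}\label{support}
\inf_{u\in\mathcal U}\int_s^{t_f}g_q^Tu\,\Delta t=-cH_2(q).
\end{equation}
The inequality $\ge$ is immediate. For the other, take $u=cw\phi/(r+\delta)$, where $\delta>0$ and $\phi$ is continuous with $\|\phi\|\le1$. By the Riesz representation theorem, the infimum over $\phi$ is $-c\int w\|g_q\|_*/(r+\delta)\,\Delta t$. Letting $\delta\downarrow0$ proves \eqref{support} by monotone convergence.

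Suppose that no $u\in\mathcal U$ produces a solution with $\|x\|<cw$ on $[s,t_f]$. In $C([s,t_f],\R^n)$, these solutions then form a convex set disjoint from the open convex set $\{x:\|x\|<cw\}$. By the Hahn--Banach theorem, some measure $q\ne0$ satisfies $\int x^Tdq\ge cH_1(q)$ for all of them. Combining \eqref{pairing}, \eqref{support} and \eqref{test},
$$
c\,(H_1(q)+H_2(q))\le\xi^Tp_q\le\gamma v(s)\|\xi\|\,(H_1(q)+H_2(q)).
$$
The first inequality shows that $H_1(q)+H_2(q)$ is finite, and it is positive because $q\ne0$. This contradicts $\gamma'>\gamma$. Thus (i) holds with every $\gamma'>\gamma$.
\end{proof}

Four questions help to place Theorem~\ref{main} among the earlier results.
\begin{itemize}
\item[(Q1)] How is the stabilization result of \cite{JDGM} recovered?
\item[(Q2)] What does the theorem decide that a finite cost criterion does not?
\item[(Q3)] Must the factor $3n$ depend on the dimension?
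\item[(Q4)] What does the Gramian test say on $\Z$?
\end{itemize}

For (Q1), recall the Gramian of a regressive system,
$$
\G_C(s,t):=\int_s^t\Phi_A(s,\sigma(\tau))B(\tau)B^T(\tau)\Phi_A^T(s,\sigma(\tau))\,\Delta\tau .
$$
The main theorem of \cite{JDGM} assumes bounded graininess, a strictly increasing window $\C$ with $0<\C(t)-t\le M$, and the bounds \eqref{window} below. These bounds are one way of verifying (i).

\begin{corollary}\label{cor}
Let \eqref{sys} be regressive. Suppose that $\C:\T\to\T$ is nondecreasing with $\C(t)>t$, and that for some $\varepsilon_1,\varepsilon_2>0$,
\begin{equation}\label{window}
\varepsilon_1I\le\G_C(t,\C(t))\le\varepsilon_2I\qquad(t\in\T).
\end{equation}
Let $w>0$ be continuous and nonincreasing, with $w(t)\le\kappa\,w(\C(t))$ for all $t$. Then for every $\gamma>3n\kappa\sqrt{\varepsilon_2/\varepsilon_1}$ there is an rd-continuous gain with
$$
|\Phi_{A+BK}(t,s)\xi|\le\gamma\,\frac{w(t)}{w(s)}\,|\xi|\qquad(t\ge s,\ \xi\in\R^n).
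$$
\end{corollary}

\begin{proof}
Let $\zeta:=\G_C^{-1}(s,\C(s))\xi$. Use the minimum energy input $u(t)=-B^T(t)\Phi_A^T(s,\sigma(t))\zeta$ on $[s,\C(s))$, and $u=0$ afterwards. By \eqref{voc},
$$
x(t)=\G_C(t,\C(s))\Phi_A^T(s,t)\zeta\quad\text{on }[s,\C(s)],
$$
and $x=0$ afterwards. On this interval $\G_C(t,\C(s))\le\G_C(t,\C(t))\le\varepsilon_2I$, so
\begin{align*}
|x(t)|^2&\le\varepsilon_2\,\zeta^T\Phi_A(s,t)\G_C(t,\C(s))\Phi_A^T(s,t)\zeta\\
&\le\varepsilon_2\,\zeta^T\G_C(s,\C(s))\zeta\le(\varepsilon_2/\varepsilon_1)|\xi|^2 .
\end{align*}
Also $w(s)\le\kappa w(t)$ there. Thus (i) holds for the Euclidean norm, with $v=1/w$, $r\equiv0$ and constant $\kappa\sqrt{\varepsilon_2/\varepsilon_1}$.
\end{proof}

If $\C(t)-t\le M$, we may take $w(t)=e^{-\beta t}$ and $\kappa=e^{\beta M}$ for any $\beta>0$. This gives decay like $e_{\ominus\alpha}$ for every $\alpha>0$, since $e^{-\alpha(t-s)}\le e_{\ominus\alpha}(t,s)$. It gives decay like $e_{-\alpha}$ whenever $\alpha\sup\mu<1$, since then $e^{-\beta(t-s)}\le e_{-\alpha}(t,s)$ for $\beta=\alpha/(1-\alpha\sup\mu)$.

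For (Q2), a scalar example already shows the difference. On $\T=[0,\infty)$, let $\alpha>0$ and consider
$$
\dot x=(-\alpha+a(t))x+b(t)u,\qquad a(t)=\frac1{1+t}\quad\text{or}\quad a(t)=\frac1{\sqrt{1+t}},
$$
where $b$ is bounded and continuous, and vanishes exactly on the intervals $[4^k,2\cdot4^k]$, $k\ge0$. Take $r\equiv0$. For both choices of $a$, the gain $K=0$ attains every rate below $\alpha$ but not $\alpha$ itself. No gain attains a rate above $\alpha$, because the intervals without control become arbitrarily long. Hence no test of uniform exponential stabilizability, applied after a constant shift, separates the two systems.

Condition (i) does separate them. For the first system, $e^{\alpha t}|x(t)|$ at most doubles before a time with $b\ne0$ is reached, and it can then be brought monotonically to zero. So the rate $\alpha$ is attained. For the second, the integral of $a$ over $[4^k,2\cdot4^k]$ is unbounded in $k$, so it is not.

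The answer to (Q3) is yes, in the generality of Theorem~\ref{main}. On $\T=\N_0$, take $m=2^n$ and
$$
x(t+1)=\sqrt n\,\Big(x(t)+2^{-n}\sum_{\epsilon\in\{-1,1\}^n}u_\epsilon(t)\,\epsilon\Big).
$$
Use the Euclidean norm for $x$, the maximum norm for $u$, and $v=w=r\equiv1$. For a unit vector $p$ and uniformly distributed $\epsilon$, the variable $p^T\epsilon$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality then gives Khintchine's bound $2^{-n}\sum_\epsilon|p^T\epsilon|\ge1/\sqrt3$. Comparing support functions, every $\xi$ can be sent to zero in one step with $\|u\|\le\sqrt3\,|\xi|$. Thus $\gamma_{\rm(i)}\le\sqrt3$.

Now let a gain have overshoot $\gamma$, and let $k_\epsilon^T$ be the rows of $K(0)$. Then $|k_\epsilon|\le\gamma$, and the matrix $I+2^{-n}\sum_\epsilon\epsilon k_\epsilon^T$ has operator norm at most $\gamma/\sqrt n$. Its trace is therefore at least $n-\gamma\sqrt n$ and at most $\gamma\sqrt n$. Hence $\gamma\ge\sqrt n/2$, and
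$$
\gamma_{\rm(ii)}\ge\sqrt{n/12}\;\gamma_{\rm(i)} .
$$

Finally, for (Q4), a measure $q$ on $\Z$ is the residual of the adjoint equation along a finitely supported sequence $p$. With $r\equiv0$, condition (iii) asks that
$$
\|p(s)\|_*\le\gamma\,v(s)\sum_{t\ge s}w(t)\,\big\|p(t)-(I+A(t))^Tp(t+1)\big\|_*
$$
for all $s$ and all finitely supported $p$ with $B^T(t)p(t+1)=0$ for $t\ge s$. This is a time-varying analogue of the Hautus test, at the prescribed rate.

\section{A Sampled Motor}

The experiment in \cite{JDGM} uses a DC motor sampled at irregular times. We consider its frictionless idealization, the double integrator, and allow arbitrarily long delays between samples. Let $\T=\{t_0<t_1<\cdots\}$ with $t_k\to\infty$, and put $\mu_k:=t_{k+1}-t_k$. Sample-and-hold discretization gives
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B(t_k)=\begin{bmatrix}\mu_k/2\\1\end{bmatrix}.
$$
This system is controllable over any two consecutive steps. Nevertheless, its uniform decay rates are limited by the clock
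$$
\Theta_k:=\sum_{l=1}^k\frac{2(\mu_{l-1}+\mu_l)}{\sqrt{(4+\mu_{l-1}^2)(4+\mu_l^2)}} .
$$

\begin{prop}
Let $w_k>0$ be nonincreasing. There are a gain $K$ and a constant $\gamma$ with $|\Phi_{A+BK}(t_k,t_j)\xi|\le\gamma|\xi|w_k/w_j$ for all $j\le k$ and $\xi$ if and only if there are $c,\lambda>0$ such that
\begin{equation}\label{clock}
w_k/w_j\ge c\,e^{-\lambda(\Theta_k-\Theta_j)}\qquad(j\le k).
\end{equation}
\end{prop}

\begin{proof}
Let $a_k$ and $b_k$ be the unit vectors along $(2,\mu_k)^T$ and $(2,-\mu_k)^T$. Eliminating the input shows that $x_k=x(t_k)$ is a trajectory exactly when $b_k^Tx_{k+1}=a_k^Tx_k$ for all $k$. Let $\varphi_k\in(0,\pi/2]$ be the angle between the lines spanned by $b_{k-1}$ and $a_k$. Then $\sin\varphi_k=\Theta_k-\Theta_{k-1}$. Put $z_k:=a_k^Tx_k$. The component of $x_k$ along $b_{k-1}$ is $z_{k-1}$, and its orthogonal component can be chosen freely.

Suppose that \eqref{clock} holds. Give the free component the size $\min\{\lambda,\cot\varphi_k\}|z_{k-1}|$ and the sign that reduces $|z_k|$. Then
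$$
|z_k|=\max\{0,\cos\varphi_k-\lambda\sin\varphi_k\}\,|z_{k-1}|\le e^{-\lambda\sin\varphi_k}|z_{k-1}|,
$$
and $|x_k|\le\sqrt{1+\lambda^2}\,|z_{k-1}|$. Hence $|x_k|\le\sqrt{1+\lambda^2}\,e^{\lambda}e^{-\lambda(\Theta_k-\Theta_j)}|x_j|$. This verifies (i), and Theorem~\ref{main} supplies the gain.

Conversely, suppose that a gain exists, and start from $x_j=a_j$. Then $\gamma\ge1$ and $|x_l|\le\gamma$ for $l\ge j$. Since $a_l$ lies within $2\sin\varphi_l$ of one of $\pm b_{l-1}$, we have $|z_{l-1}|-|z_l|\le2\gamma\sin\varphi_l$. Summing over $j<l<k$ and using $|z_{k-1}|\le|x_k|$ gives
$$
1\le\gamma\,w_k/w_j+2\gamma(\Theta_{k-1}-\Theta_j)\qquad(k>j).
$$
So $w_k\ge w_j/(2\gamma)$ whenever $\Theta_{k-1}-\Theta_j\le1/(4\gamma)$. For general $j<k$, cut the range of indices each time $\Theta$ has first advanced by more than $1/(4\gamma)$ since the previous cut. There are at most $1+4\gamma(\Theta_k-\Theta_j)$ parts, and $w$ drops by a factor of at most $2\gamma$ on each. This is \eqref{clock}.
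\end{proof}

If all $\mu_k\ge1$, then $\Theta_k-\Theta_{k-1}$ is comparable to $1/\mu_{k-1}+1/\mu_k$. In that case some profile $w_k\downarrow0$ is attainable exactly when $\sum1/\mu_k=\infty$. For $t_k=k^2$, every polynomial profile $(1+t)^{-\beta}$ is attainable, but no exponential profile $e^{-\beta t}$ is. For $t_k=2^k$, no profile decreasing to zero is attainable. Thus invertibility of the usual Gramian over each window does not determine the attainable uniform rates.

Some limitations remain. First, the gain in Theorem~\ref{main} is obtained from the infinite system of matrix inequalities \eqref{lmi} by compactness, so it may depend on the whole future of $A$, $B$ and $\T$. Where the hypotheses of \cite{JDGM} hold, their explicit finite-window gain remains easier to compute. Second, we have shown only that the best factor in Theorem~\ref{main} lies between $\sqrt{n/12}$ and $3n$, and we do not know its true order.

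\begin{thebibliography}{99}

\bibitem{AIW} B.~D.~O. Anderson, A. Ilchmann, and F.~R. Wirth, Stabilizability of linear time-varying systems, \emph{Systems Control Lett.} 62 (2013), 747--755.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, Detectability and stabilizability of time-varying discrete-time linear systems, \emph{SIAM J. Control Optim.} 19 (1981), 20--32.

\bibitem{BCS} A. Babiarz, A. Czornik, and S. Siegmund, On stabilization of discrete time-varying systems, \emph{SIAM J. Control Optim.} 59 (2021), 242--266.

\bibitem{BN} B. Ben Nasser, M. Djemai, M. Defoort, and T.-M. Laleg-Kirati, Time scale state feedback $h$-stabilisation of linear systems under Lipschitz-type disturbances, \emph{Internat. J. Systems Sci.} 52 (2021).

\bibitem{BP} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.

\bibitem{BD} S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, \emph{Systems Control Lett.} 9 (1987), 1--6.

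\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, Philadelphia, 1994.

\bibitem{Ch} V.~H.~L. Cheng, A direct way to stabilize continuous-time and discrete-time linear time-varying systems, \emph{IEEE Trans. Automat. Control} 24 (1979), 641--643.

\bibitem{Gu} G.~Sh. Guseinov, Integration on time scales, \emph{J. Math. Anal. Appl.} 285 (2003), 107--127.

\bibitem{HMR} I. Huerta, P. Monz\'on, and G. Robledo, Controllability and feedback stabilizability in a nonuniform framework, \emph{C. R. Math.} 362 (2024), 1667--1692.

\bibitem{IMK} M. Ikeda, H. Maeda, and S. Kodama, Stabilization of linear systems, \emph{SIAM J. Control} 10 (1972), 716--729.

\bibitem{JDGM} B.~J. Jackson, J.~M. Davis, I.~A. Gravagne, and R.~J. Marks II, Linear state feedback stabilization on time scales, arXiv:0910.3034 (2009).

\bibitem{Ko} A.~A. Kozlov, The criterion of uniform global attainability of linear systems, \emph{Izv. Inst. Mat. Inform. Udmurt. Gos. Univ.} 52 (2018), 47--58.

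\bibitem{Pi} A. Pietsch, Absolut $p$-summierende Abbildungen in normierten R\"aumen, \emph{Studia Math.} 28 (1967), 333--353.

\bibitem{QW} C. Quan and G. Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863 (2026).

\bibitem{TWX} E. Tr\'elat, G. Wang, and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

\bibitem{Zh} B. Zhou, Lyapunov differential equations and inequalities for stability and stabilization of linear time-varying systems, \emph{Automatica} 131 (2021), 109785.

\end{thebibliography}

\end{document}
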